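\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=27mm]{geometry}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{{\rm cov}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\textbf{\Large A sharp threshold for spurious minima\\ in robust relative error estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The robust relative error estimator of Hirose and Masuda minimizes a negative $\gamma$-likelihood in a multiplicative regression model. This function is nonconvex, and we ask whether its nonconvexity can mislead an optimizer even when the sample is arbitrarily large. The answer changes at $\gamma=1$. If $\gamma\le1$, the model has an intercept, and the predictors and the log-noise are log-concave, then the population objective has exactly one stationary point. This holds in any dimension and under misspecification of the noise. For every $\gamma>1$, a correctly specified model with one uniform predictor can have a local minimum whose slope has the wrong sign. The positive result rests on a sharp covariance inequality for log-concave densities. We deduce that, for $\gamma\le1$ and large $n$, the majorize-minimization (MM) algorithm reaches the same estimate from all initial values in any given bounded set. The estimate stays near the target under any fraction below one of sufficiently remote outliers. The algorithm needs order $n$ iterations, and a simple modification removes the factor $n$.
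\end{abstract}

\noindent{\bf Key Words}: $\gamma$-divergence; log-concavity; MM algorithm; relative error estimation; spurious local minimum

\section{Introduction}

When a positive response is to be predicted within a given percentage, it is natural to fit a multiplicative model by a loss built from relative errors \cite{PS98,CGLY10,CLWY16}. Several of these losses are convex, among them that of least product relative error estimation (LPRE) \cite{CLWY16}, but they react strongly to very large and very small responses. Hirose and Masuda \cite{HM18} made them robust by means of the $\gamma$-likelihood \cite{FE08}, in the regression form of Kawashima and Fujisawa \cite{KF17}. Convexity is lost in the process. Their asymptotic theory concerns the global minimizer over a bounded set, whereas their majorize-minimization (MM) algorithm is only shown to decrease the objective. This leaves open whether the algorithm computes the estimator.

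There is reason for doubt. Jones et al.\ \cite{JHHB01} observed that small observations can create a spurious minimum of the $\gamma$-divergence in a scale model. Kuchibhotla et al.\ \cite{KMB19} showed that this is a general phenomenon, and that the useful root of the estimating equation is often only a local minimizer. On the positive side, Mei et al.\ \cite{MBM18} proved that a class of nonconvex M-estimation risks for linear regression with symmetric noise have a unique stationary point. Zhang et al.\ \cite{ZMSX19} extended this to a small fraction of outliers, and Montanari and Saeed \cite{MS26} studied the local minima when the number of Gaussian predictors is proportional to the sample size. These works treat averages of individual losses. In \cite{MBM18,ZMSX19} the population step is short, because the expected score has the correct sign at each value of the predictor. The objective of \cite{HM18} is a difference of logarithms of two averages, and no such pointwise argument is available. We shall see that its stationary points do depend on the distribution of the predictors.

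We show that, over log-concave predictors and log-noises, the population objective is free of spurious stationary points if and only if $\gamma\le1$. For Gaussian predictors there is no restriction on $\gamma$, but any truncation of a Gaussian predictor brings the threshold back to $1$. Neither log-concavity of the predictors nor the intercept can be omitted, however small $\gamma$ is. We then prove global convergence of the MM algorithm under contamination and find the order in $n$ of its number of iterations. To our knowledge, the threshold and the covariance inequality behind it are new.

Section \ref{sec:model} recalls the model and the $\gamma$-likelihood. Section \ref{sec:theory} states the results on stationary points, and Section \ref{sec:alg} applies them to the algorithm. Section \ref{sec:disc} discusses their scope. The proofs are collected in Appendices \ref{app:ineq}--\ref{app:alg}.

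\section{Relative error estimation via $\gamma$-likelihood}\label{sec:model}

We consider independent copies $(\bx_i,y_i)$, $i=1,\dots,n$, of a pair satisfying
\[
y=\exp(\bx^T\bbeta_0)\,\varepsilon,\qquad \bx=(1,\bxi^T)^T\in\R^{d+1},\qquad \varepsilon>0 .
\]
The first coordinate of a coefficient vector is its intercept, and the others are its slopes. A relative error criterion is a symmetric function $g$ of the two relative errors $|1-1/\varepsilon|$ and $|1-\varepsilon|$. On the logarithmic scale it becomes
\[
r(z):=g\bigl(|1-e^{-z}|,\,|1-e^{z}|\bigr).
\]
Table \ref{tab:r} lists the four criteria in \cite{HM18} that correspond to a likelihood. The working densities of the noise and of the response are
\[
h(\varepsilon)\propto\varepsilon^{-1}\exp\{-r(\log\varepsilon)\},\qquad
f(y|\bx;\bbeta)=e^{-\bx^T\bbeta}\,h\bigl(ye^{-\bx^T\bbeta}\bigr).
\]
Replacing $r$ by $\sigma r$ introduces a known precision parameter $\sigma>0$, as in \cite[Remark 2.1]{HM18}.

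\begin{table}[t]
\caption{Relative error criteria on the logarithmic scale.}\label{tab:r}
\centering
\begin{tabular}{lc}
\hline
$g(a,b)$ & $r(z)$\\
\hline
$a+b$ & $2\sinh|z|$\\
$\max\{a,b\}$ & $e^{|z|}-1$\\
$ab$ \ (LPRE) & $2\cosh z-2$\\
$a^2+b^2$ \ (least squared-sum, LSRE) & $2\cosh2z-4\cosh z+2$\\
\hline
\end{tabular}
\end{table}

For $\gamma>0$, the negative $\gamma$-likelihood of \cite{HM18} is, up to an additive constant,
\begin{equation}\label{eq:ell}
\ell_n(\bbeta)=-\frac1\gamma\log\Bigl\{\frac1n\sum_{i=1}^nf(y_i|\bx_i;\bbeta)^\gamma\Bigr\}
+\frac1{1+\gamma}\log\Bigl\{\frac1n\sum_{i=1}^ne^{-\gamma\bx_i^T\bbeta}\Bigr\}.
\end{equation}
We denote the two terms by $\ell_{n,1}$ and $\ell_{n,2}$. The population objective is
\[
L(\bbeta)=-\frac1\gamma\log E\bigl\{f(y|\bx;\bbeta)^\gamma\bigr\}+\frac1{1+\gamma}\log E\bigl(e^{-\gamma\bx^T\bbeta}\bigr),
\qquad\bbeta\in\R^{d+1}.
\]

\section{Theoretical properties}\label{sec:theory}

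\subsection{Technical assumptions}

\begin{Assumption}[Predictors]\label{A:x}
The vector $\bxi$ has a log-concave Lebesgue density on $\R^d$, and $E(e^{s|\bxi|})<\infty$ for every $s>0$.
\end{Assumption}

\begin{Assumption}[Criterion]\label{A:r}
The function $r$ is even and strictly convex, $r(z)/|z|\to\infty$ as $|z|\to\infty$, and $r(z)\le Ce^{C|z|}$ for some constant $C$.
\end{Assumption}

\begin{Assumption}[Noise]\label{A:e}
The variable $\log\varepsilon$ is independent of $\bx$ and has a log-concave density $\chi$. Moreover, $E(\varepsilon^{-1})<\infty$.
\end{Assumption}

Assumption \ref{A:x} covers Gaussian predictors and uniform predictors on a convex body. Its moment condition is implied by the stability assumption of \cite{HM18}. Assumption \ref{A:r} covers all the criteria in Table \ref{tab:r}. Assumption \ref{A:e} does not require $\chi$ to be symmetric or related to $r$. We call the model \emph{correctly specified} if $\varepsilon$ has density $h$, that is, $\chi\propto e^{-r}$. In that case Assumption \ref{A:e} asks only for independence.

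We write
\[
c=\frac{\gamma}{1+\gamma},\qquad \varphi(z)=h(e^z)^\gamma,\qquad
e^{-V(u)}=\int\varphi(z-u)\chi(z)\,dz,\qquad k(u)=e^{-cu-V(u)},
\]
and use the identities $\gamma(1-c)=c$ and $\gamma-c=\gamma c$ without comment. Lemma \ref{lem:pre} shows that $V$ is convex and that $k$ has a unique maximizer $a_*$. Put
\[
\bbeta_*=\bbeta_0+(a_*,0,\dots,0)^T .
\]
Thus $\bbeta_*$ always has the true slopes. Under correct specification, $a_*=0$ and $\bbeta_*=\bbeta_0$.

\subsection{Uniqueness of the stationary point}

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{A:x}--\ref{A:e} hold, and let $0<\gamma\le1$. Then $L(\bbeta)\to\infty$ as $|\bbeta|\to\infty$, and the only stationary point of $L$ in $\R^{d+1}$ is its global minimizer $\bbeta_*$. If $\bxi$ is Gaussian, the same holds for every $\gamma>0$.
\end{Theorem}

The proof is in Appendix \ref{app:main}. We explain here where the value $1$ comes from. Let $\pi$ be the law of $\bx$, put $u=\bx^T(\bbeta-\bbeta_0)$, and define the probability measures
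\begin{equation}\label{eq:PQ}
P(d\bx)\propto e^{-\gamma\bx^T\bbeta}\pi(d\bx),\qquad Q(d\bx)\propto e^{-V(u)}P(d\bx).
\end{equation}
At any $\bbeta$ where the derivative of $L$ in the intercept vanishes, we shall find that $E_Q\{V'(u)\}=-c$ and
\begin{equation}\label{eq:radial}
\gamma\,(\bbeta-\bbeta_0)^T\nabla L(\bbeta)=\cov_Q\{u,V'(u)\}-\gamma c\,\{E_P(u)-E_Q(u)\}.
\end{equation}
The covariance is nonnegative and draws the slopes toward the truth. The second term can push them away. The next inequality compares the two.

\begin{Theorem}\label{thm:ineq}
Let $P$ be a probability measure on $\R$ with a log-concave density. Let $V$ be convex and continuously differentiable, with $e^{-V}$ and $V'e^{-V}$ bounded, and let $Q$ be the probability measure proportional to $e^{-V}P$. If $c:=-E_Q\{V'(u)\}$ is positive, then
\begin{equation}\label{eq:ineq}
c\,\{E_P(u)-E_Q(u)\}<\cov_Q\{u,V'(u)\}.
\end{equation}
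\end{Theorem}

The proof is in Appendix \ref{app:ineq}. It starts from a Hoeffding-type representation of the covariance, a standard tool for log-concave measures \cite{SW14,BHS23}, and reduces \eqref{eq:ineq} to an inequality on intervals. The reduction is in the spirit of localization \cite{FG04}, although no localization theorem is needed. The left side of \eqref{eq:ineq} cannot be multiplied by any constant greater than one, since Theorem \ref{thm:main} would then extend to some $\gamma>1$ and contradict the next result.

\subsection{Sharpness}

\begin{Theorem}\label{thm:sharp}
Let $\gamma>1$ and $d=1$, and let Assumptions \ref{A:x} and \ref{A:r} hold. Suppose that the density of $\xi$ has a positive limit at a finite endpoint of its support. Then there is a $\bbeta_0$ with the following property. For all sufficiently large $\sigma$, in the correctly specified model with criterion $\sigma r$, the function $L$ has a non-global local minimizer whose slope has the sign opposite to the true slope.
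\end{Theorem}

The theorem applies to uniform and truncated Gaussian predictors, and the coefficients need not be extreme. If $\xi$ is uniform on $(0,1)$, the proof works for the true slope $-\lambda<0$ whenever
\begin{equation}\label{eq:unif}
1-\frac{\lambda}{e^\lambda-1}>\frac1\gamma,
\end{equation}
and it gives a local minimizer with slope greater than $\lambda/\gamma$. For instance, $\gamma=\lambda=2$ is allowed. The spurious point remains stationary if we add independent centered predictors with zero coefficients. Hence the range of $\gamma$ in Theorem \ref{thm:main} is optimal in every dimension $d\ge1$.

The intercept and the log-concavity of the predictors are also needed.

\begin{proposition}\label{prop:need}
Fix any $\gamma>0$ and any criterion satisfying Assumption \ref{A:r}. In each of the following correctly specified models, $L$ has a non-global local minimizer.
\begin{enumerate}
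\item[(a)] The model has no intercept, $\xi\sim N(0,1)$, and the true slope is sufficiently large.
\item[(b)] The model has an intercept, $\bbeta_0=\bm0$, and $\xi\sim\frac12N(0,\tau^2)+\frac12N(1,\tau^2)$ with $\tau>0$ sufficiently small.
\end{enumerate}
\end{proposition}

Theorem \ref{thm:sharp} and Proposition \ref{prop:need} are proved in Appendix \ref{app:sharp}.

\begin{remark}
There are two $\gamma$-divergences for regression \cite{KF18}, and \eqref{eq:ell} comes from the one called type II. In our model, the type I population objective is a decreasing function of $E\{e^{-c\bx^T\bbeta_0}k(u)\}$. Since $k$ is unimodal, the pointwise argument of \cite{MBM18} applies to it. The two types give the same estimator in linear regression with constant scale. The threshold therefore arises from using type II in a model whose scale depends on the predictors.
\end{remark}

\section{Algorithm}\label{sec:alg}

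\subsection{Two MM algorithms}

Given the current value $\bbeta^{(t)}$, let $w_i^{(t)}\propto f(y_i|\bx_i;\bbeta^{(t)})^\gamma$ be weights with sum one. Put $\bm\Delta=\bbeta-\bbeta^{(t)}$ and $\bar{\bx}=n^{-1}\sum_i\bx_i$. Hirose and Masuda \cite[Section 5]{HM18} show, by Jensen's inequality and the bound of B\"ohning \cite{B92}, that
\begin{align*}
\tilde\ell_{n,1}(\bbeta)&=\sum_{i=1}^nw_i^{(t)}\,r(\log y_i-\bx_i^T\bbeta)+\text{const},\\
\tilde\ell_{n,2}(\bbeta)&=\ell_{n,2}(\bbeta^{(t)})+\nabla\ell_{n,2}(\bbeta^{(t)})^T\bm\Delta+\frac{\gamma c}{4}\sum_{i=1}^n\{(\bx_i-\bar{\bx})^T\bm\Delta\}^2
\end{align*}
majorize $\ell_{n,1}$ and $\ell_{n,2}$, with equality at $\bbeta^{(t)}$. Their algorithm, which we call the \emph{original} one, takes $\bbeta^{(t+1)}$ to be the minimizer of $\tilde\ell_{n,1}+\tilde\ell_{n,2}$ over $\R^{d+1}$. The function $\ell_{n,2}$ is already convex, being a positive multiple of a log-sum-exp. We therefore also consider the \emph{modified} algorithm, which minimizes $\tilde\ell_{n,1}+\ell_{n,2}$.

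\subsection{Global convergence under contamination}

Suppose that each observation is marked as an outlier with probability $\delta\in[0,1)$, independently of the other marks and of the clean sample. Each marked response is replaced by an arbitrary positive value with $|\log y_i|\ge M$. These values may depend on $n$ and on the whole sample. The choice $M=0$ places no restriction on them. The function $L$ and the point $\bbeta_*$ still refer to the clean model.

\begin{Assumption}[Smoothness]\label{A:s}
The function $r$ is twice continuously differentiable, and $C^{-1}\le r''(z)\le Ce^{C|z|}$ for some constant $C>0$.
\end{Assumption}

This holds for the LPRE and the LSRE.

\begin{Theorem}\label{thm:alg}
Let Assumptions \ref{A:x}--\ref{A:s} hold, and suppose that $\gamma\le1$ or that $\bxi$ is Gaussian. Let $\mathcal B\subset\R^{d+1}$ be bounded. There exist a closed ball $\mathcal K\supset\mathcal B$, constants $\eta_0,C_0>0$, and a finite function $\vartheta$ on $[0,\infty)$ decreasing to zero, with the following property. If
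\[
\eta:=\frac{\delta\,\vartheta(M)}{1-\delta}\le\eta_0,
\]
then there is a nonrandom constant $C$ such that, almost surely, the following statements hold for all large $n$, uniformly in the values of the outliers.
\begin{enumerate}
\item[(a)] The function $\ell_n$ has exactly one stationary point $\tilde{\bbeta}_n$ in $\mathcal K$. It minimizes $\ell_n$ over $\mathcal K$, and $|\tilde{\bbeta}_n-\bbeta_*|\le C_0\eta+o(1)$.
\item[(b)] For every $\bbeta^{(0)}\in\mathcal B$, both algorithms are well defined and stay in $\mathcal K$, and
\[
|\bbeta^{(t)}-\tilde{\bbeta}_n|\le
\begin{cases}
Ce^{-t/(Cn)}&\text{for the original algorithm},\\
Ce^{-t/C}&\text{for the modified algorithm}.
\end{cases}
\]
\item[(c)] In the original algorithm started in $\mathcal B$, each iteration moves the slopes by at most $C/n$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{app:alg}. It passes from $L$ to $\ell_n$ by uniform convergence of two derivatives, as in \cite{MBM18,ZMSX19}. The condition on $\eta$ holds for arbitrary outlying responses if $\delta$ is small, and for any $\delta<1$ if $M$ is large. Suppose that $\delta=0$, the model is correctly specified, and $\mathcal B$ is the open parameter space of \cite{HM18}. Then $\tilde{\bbeta}_n$ is eventually their estimator, so their algorithm computes it from every initial value in $\mathcal B$.

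By (b) and (c), the original algorithm takes order $n$ iterations to bring a fixed incorrect slope within a fixed small distance of its limit. This agrees with the report in \cite{HM18} that a quasi-Newton method is faster.

\begin{remark}
The ball $\mathcal K$ in (a) cannot be replaced by the whole space. At $\bbeta=(\log y_1,0,\dots,0)^T$ we have
\[
\ell_n(\bbeta)\le\frac{\log y_1}{1+\gamma}+\frac1\gamma\log\frac n{\varphi(0)},
\]
which tends to $-\infty$ as $y_1\to0$. This is the effect found in \cite{JHHB01,KMB19}. Part (b) shows that the MM iterates, although unconstrained, never reach these remote minima.
\end{remark}

\section{Discussion}\label{sec:disc}

The parameter $\gamma$ is usually chosen to balance robustness against efficiency. In relative error estimation it also decides whether local search can be trusted. With an intercept, log-concave predictors and log-concave log-noise, every $\gamma\le1$ is safe in large samples, and no larger value is safe for the whole class. For clustered predictors, Proposition \ref{prop:need} shows that the initial value can matter at every $\gamma$.

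The threshold $1$ is uniform over noise levels. For one prescribed noise density the critical value may be larger, and we have not determined it. Also, Theorem \ref{thm:alg} keeps the dimension fixed and gives no explicit sample size. Since Theorem \ref{thm:main} holds in every dimension, a quantitative form of \eqref{eq:ineq} would be a natural starting point for a high-dimensional analysis.

\appendix

\section{Proof of Theorem \ref{thm:ineq}}\label{app:ineq}

In this appendix $c$ is any positive number. Let $p=e^{-W}$ be the density of $P$ on the interior $I=(\alpha,\omega)$ of its support. We write $W'$ for the right derivative of $W$, $m$ for the mean of $P$, and $p_c(u)=e^{cu}p(u)$.

\subsection{An inequality on intervals}

\begin{lemma}\label{lem:int}
Let $\alpha\le a<b\le\omega$. Suppose that $W'(a)<c$ if $a>\alpha$, and that $W'(b)>c$ if $b<\omega$. Then
\begin{align*}
D(a,b):={}&c\int_a^b(u-m)p_c(u)\,du\\
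&+1_{\{b<\omega\}}\frac{1+c(b-m)}{W'(b)-c}\,p_c(b)
+1_{\{a>\alpha\}}\frac{1+c(a-m)}{c-W'(a)}\,p_c(a)>0 .
\end{align*}
\end{lemma}

\begin{proof}
The integral can diverge only to $+\infty$, so we assume that it is finite. If $b<\omega$, put $\lambda=W'(b)>c$. Replace $p$ by zero to the left of $a$ and, if $b<\omega$, by $p(b)e^{-\lambda(u-b)}$ to the right of $b$. The new function is integrable and log-concave. Its ratio to the old one is nondecreasing, so its normalized mean is at least $m$. The expression for $D(a,b)$ decreases when $m$ increases and everything else, including the two indicators, is kept fixed. It therefore suffices to treat the new function and its mean, which we again call $p$ and $m$. Thus $\int(u-m)p=0$. Let $D_0$ be the sum of the first two terms of $D(a,b)$.

\emph{Step 1: $D_0>0$.} If $b=\omega$, then $D_0=c\int(u-m)(e^{cu}-e^{cm})p>0$. If $b<\omega$, let $T=p(b)/\lambda$ be the mass of the exponential tail. Its mean $b+1/\lambda$ exceeds $m$, so
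\[
\frac{1+c(b-m)}{\lambda-c}=\frac1\lambda+\frac{c(b+1/\lambda-m)}{\lambda-c}\ge\frac1\lambda+\frac{c(b+1/\lambda-m)}{\lambda}.
\]
Since $e^{c\min(u,b)}$ is nondecreasing and is not constant on the support, we obtain
\begin{equation}\label{eq:D0}
D_0\ge c\int(u-m)e^{c\min(u,b)}p(u)\,du+e^{cb}T>e^{cb}T .
\end{equation}
This proves the lemma unless $a>\alpha$ and $c(m-a)>1$.

\emph{Step 2: normalization.} In the remaining case, translate and rescale $u$, rescale $c$ inversely, and multiply $p$ by a constant. These operations multiply $D(a,b)$ by a positive number. We may thus assume that
\[
a=0,\qquad m=1,\qquad p(0)=1,\qquad c>1,
\]
and we have to prove
\begin{equation}\label{eq:goal}
\{c-W'(0)\}D_0>c-1 .
\end{equation}
We first show that $p(1)\ge e^{-1}$, a case of Fradelizi's inequality \cite{F97}. Otherwise the log-concave function $\varrho(u)=e^up(u)$ would satisfy $\varrho(1)<\varrho(0)$. It would then exceed $\varrho(1)$ on $[0,1)$ and be smaller than $\varrho(1)$ on $(1,\infty)$. This contradicts $\int_0^\infty(u-1)\{\varrho(u)-\varrho(1)\}e^{-u}du=0$. By log-concavity,
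\begin{equation}\label{eq:lower}
p(u)\ge e^{-u}\quad(0\le u\le1),\qquad W'(0)\le1 .
\end{equation}
In particular, $D_0>1$ implies \eqref{eq:goal}.

\emph{Step 3: the case $b\le1$.} Here $b<\omega$, because the mean is $1$. Using $\lambda>1$ and \eqref{eq:lower},
\[
bT\ge\Bigl(b+\frac1\lambda-1\Bigr)T=\int_b^\infty(u-1)p=\int_0^b(1-u)p\ge\int_0^b(1-u)e^{-u}du=be^{-b}.
\]
Hence \eqref{eq:D0} gives $D_0>e^{(c-1)b}>1$.

\emph{Step 4: the case $b>1$.} Subtracting $ce^c\int(u-1)p=0$ from $D_0$, and writing $s=b-1$, we get
\[
D_0=c\int_0^b(u-1)(e^{cu}-e^c)p
+1_{\{b<\omega\}}\,p(b)\Bigl[\frac{(1+cs)e^{cb}}{\lambda-c}-ce^c\Bigl(\frac s\lambda+\frac1{\lambda^2}\Bigr)\Bigr].
\]
We have $e^{cb}\ge e^c(1+cs)$ and $(\lambda-c)^{-1}\ge\lambda^{-1}+c\lambda^{-2}+c^2\lambda^{-3}$. So the square bracket is at least
\[
e^c\Bigl(\frac{1+c^2s^2}\lambda+\frac{2c^2s}{\lambda^2}+\frac{c^2}{\lambda^3}\Bigr)
\ge c^2e^c\Bigl(\frac{s^2}\lambda+\frac{2s}{\lambda^2}+\frac2{\lambda^3}\Bigr)
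=\frac{c^2e^c}{p(b)}\int_b^\infty(u-1)^2p,
\]
where we used $\lambda>c$. For $u\ge1$ we have $e^{cu}-e^c\ge ce^c(u-1)$. For $0\le u\le1$ we have $e^c-e^{cu}\ge c(e-e^u)$. Since $\int_0^1(1-u)(e-e^u)e^{-u}du=1/2$, it follows from \eqref{eq:lower} that
\begin{equation}\label{eq:D1}
D_0\ge\frac{c^2}2+c^2e^c\int_0^\infty v^2p(1+v)\,dv .
\end{equation}
If $p(1)>1$, then $W'(0)<0$, and the left side of \eqref{eq:goal} exceeds $c^3/2>c-1$.

If $p(1)\le1$, log-concavity gives $p\ge p(1)$ on $[0,1]$ and $p\le p(1)$ on $[1,\infty)$. The number
\[
J:=\int_0^\infty v\,p(1+v)\,dv=\int_0^1(1-u)p(u)\,du
\]
therefore satisfies $J\ge p(1)/2$. It also satisfies $J\ge e^{-1}$, by \eqref{eq:lower}. Consequently,
\[
\int_0^\infty v^2p(1+v)\,dv\ge J-p(1)\int_0^1v(1-v)\,dv\ge\frac23J\ge\frac2{3e}.
\]
Now \eqref{eq:D1} gives $D_0\ge1/2+2/3>1$.
\end{proof}

\subsection{Decomposition into intervals}

The density of $Q$ is $q=\zeta p_c$, where $\zeta(u)$ is a constant multiple of $e^{-V(u)-cu}$. For $x\in I$, define
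\[
H(x)=\int_x^\omega(V'+c)\,q=-\int_x^\omega\zeta'p_c=\int_\alpha^x\zeta'p_c .
\]
The function $V'+c$ is nondecreasing and has $Q$-mean zero. Hence $H\ge0$, and Fubini's theorem gives $\int_IH=\cov_Q\{u,V'(u)\}$.

We claim that $H\le q$. If $W'(x)\ge c$, then $p_c$ is nonincreasing on $[x,\omega)$, and for $x<v<\omega$,
\[
-\int_x^v\zeta'p_c=q(x)-q(v)+\int_x^v\zeta p_c'\le q(x).
\]
If $W'(x)<c$, then $p_c$ is nondecreasing on $(\alpha,x]$, and for $\alpha<v<x$,
\[
\int_v^x\zeta'p_c=q(x)-q(v)-\int_v^x\zeta p_c'\le q(x).
\]
The claim follows on letting $v$ tend to the respective endpoint.

Thus $G:=(q-H)/p_c=\zeta-H/p_c$ is nonnegative and locally absolutely continuous on $I$. Since $H'=\zeta'p_c$,
\begin{equation}\label{eq:G}
G'=(c-W')H/p_c\quad\text{a.e.}
\end{equation}
So $G$ is nondecreasing on $\{W'<c\}$, constant on $\{W'=c\}$, and nonincreasing on $\{W'>c\}$. For $0<s<S:=\sup G$, the set $\{G>s\}$ is therefore an interval $(a_s,b_s)$. If $a_s>\alpha$, then $G$ increases somewhere to the right of $a_s$, whence $W'(a_s)<c$. Likewise $W'(b_s)>c$ if $b_s<\omega$. Lemma \ref{lem:int} thus applies to each of these intervals.

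From $q=p_cG+H$ we obtain
\[
\cov_Q\{u,V'(u)\}-c\{m-E_Q(u)\}=c\int_I(u-m)p_cG+\int_I\{1+c(u-m)\}H .
\]
Both integrals converge absolutely, as $p_cG$ and $H$ lie between $0$ and $q$. In the first one, write $G=\int_0^S1_{(a_s,b_s)}\,ds$. In the second one, use \eqref{eq:G} and substitute $s=G(u)$, separately on $\{W'<c\}$ and on $\{W'>c\}$. These two substitutions produce the boundary terms of $D$ at $a_s$ and at $b_s$. The right side therefore equals
\begin{equation}\label{eq:layer}
\int_0^SD(a_s,b_s)\,ds+\int_{\{W'=c\}}\{1+c(u-m)\}H(u)\,du .
\end{equation}
If $u\in I$ and $W'(u)=c$, the mean of $P$ conditioned on $(u,\omega)$ is greater than $m$ and at most $u+1/c$. Hence $1+c(u-m)>0$, and the second term of \eqref{eq:layer} is nonnegative. If $S>0$, the first term is positive by Lemma \ref{lem:int}. If $S=0$, then $H=q$, and \eqref{eq:G} forces $W'=c$ a.e., so the second term is positive. This proves \eqref{eq:ineq}. \qed

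\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Pr\'ekopa's theorem \cite{P73}: marginals and convolutions of integrable log-concave functions are log-concave. Let $E_0$ denote expectation under the probability measure proportional to $e^{-\gamma\bx^T\bbeta_0}\pi(d\bx)$, and recall that $u=\bx^T(\bbeta-\bbeta_0)$. Since $E\{f(y|\bx;\bbeta)^\gamma\mid\bx\}=e^{-\gamma\bx^T\bbeta-V(u)}$, we have
\begin{equation}\label{eq:Lk}
L(\bbeta)=\text{const}-\frac1\gamma\log E_0\{e^{-\gamma cu}k(u)\}+\frac1{1+\gamma}\log E_0(e^{-\gamma u}).
\end{equation}

\subsection{The global minimizer}

\begin{lemma}\label{lem:pre}
Let $\gamma>0$, and let Assumptions \ref{A:r} and \ref{A:e} hold.
\begin{enumerate}
\item[(a)] The functions $e^{-V}$ and $k$ are positive, integrable and log-concave, and have bounded continuous derivatives. The function $k$ has exactly one stationary point $a_*$, its maximizer, and $a_*=0$ under correct specification. Under Assumption \ref{A:s}, $k''(a_*)<0$.
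\item[(b)] If $\bxi$ has a density and all exponential moments, then
\begin{equation}\label{eq:holder}
L(\bbeta)-L(\bbeta_*)\ge-\frac1{\gamma(1+\gamma)}\log E_0\bigl[\{k(u)/k(a_*)\}^{1+\gamma}\bigr].
\end{equation}
In particular, $\bbeta_*$ is the unique global minimizer of $L$, and $L(\bbeta)\to\infty$ as $|\bbeta|\to\infty$. Under Assumption \ref{A:s}, $\nabla^2L(\bbeta_*)$ is positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\psi(z)=e^{cz}\varphi(z)\propto\exp\{-\gamma cz-\gamma r(z)\}$ and $\chi_c(z)=e^{-cz}\chi(z)$. Both are integrable, and
\begin{equation}\label{eq:k}
k(u)=\int\psi(z-u)\chi_c(z)\,dz .
\end{equation}
By convexity, $|r'|$ grows at most exponentially. Hence $\varphi$ and $\psi$ are bounded and Lipschitz. Under Assumption \ref{A:s} their second derivatives are bounded too. Together with Pr\'ekopa's theorem, this gives the first assertion. In particular, $k$ vanishes at $\pm\infty$ and attains its maximum.

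Integration by parts gives $k'(u)=\int\psi(z-u)\,d\chi_c(z)$. The signed measure $d\chi_c$ is nonnegative to the left of a mode $z_0$ of $\chi_c$, nonpositive to its right, and not concentrated at $z_0$. So if $k'(a)=0$ and $F$ is strictly increasing, with $F\psi(\cdot-a)$ bounded, then
\[
\int F(z)\psi(z-a)\,d\chi_c(z)=\int\{F(z)-F(z_0)\}\psi(z-a)\,d\chi_c(z)<0 .
\]
As $\psi$ is strictly log-concave, we may take $F(z)=\psi(z-a')/\psi(z-a)$ for any $a'>a$. This gives $k'(a')<0$, so the stationary point is unique. Under Assumption \ref{A:s}, the choice $F(z)=-\psi'(z-a)/\psi(z-a)$ gives $k''(a)<0$.

Under correct specification, $k(u)=\int\Gamma(z-u)^c\,\Gamma(z)^{1-c}dz$ with $\Gamma(z)=e^zh(e^z)^{1+\gamma}$. H\"older's inequality yields $k(u)\le k(0)$.

(b) By H\"older's inequality,
\[
E_0\{e^{-\gamma cu}k(u)\}\le\{E_0(e^{-\gamma u})\}^c\,[E_0\{k(u)^{1+\gamma}\}]^{1/(1+\gamma)},
\]
with equality if $u$ is constant. Substitution in \eqref{eq:Lk} gives \eqref{eq:holder}. For each $\bm v\ne\bm0$ we have $\bx^T\bm v\ne0$ a.s. Hence the right side of \eqref{eq:holder} is positive for $\bbeta\ne\bbeta_*$. Along any sequence with $|\bbeta|\to\infty$ and $\bbeta/|\bbeta|$ convergent, $|u|\to\infty$ a.s., and so $L\to\infty$ by dominated convergence. Finally, both sides of \eqref{eq:holder} vanish at $\bbeta_*$. Comparing their Hessians there gives
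\[
\nabla^2L(\bbeta_*)\ge-\frac{k''(a_*)}{\gamma k(a_*)}\,E_0(\bx\bx^T),
\]
and the right side is positive definite.
\end{proof}

\subsection{Exclusion of other stationary points}

Lemma \ref{lem:pre}(a) and the exponential moments allow differentiation under the expectation. With $P$ and $Q$ as in \eqref{eq:PQ},
\begin{equation}\label{eq:grad}
\nabla L(\bbeta)=E_Q(\bx)+\frac1\gamma E_Q\{\bx V'(u)\}-cE_P(\bx).
\end{equation}
Let $\bbeta$ be a point at which the first coordinate of \eqref{eq:grad} vanishes. Then $E_Q\{V'(u)\}=-\gamma(1-c)=-c$. Taking the inner product of \eqref{eq:grad} with $\gamma(\bbeta-\bbeta_0)$ gives
\[
\gamma E_Q(u)+\cov_Q\{u,V'(u)\}-cE_Q(u)-\gamma cE_P(u),
\]
which is the right side of \eqref{eq:radial}.

Suppose that the slopes of $\bbeta$ differ from those of $\bbeta_0$. Exponential tilting preserves log-concavity, so $u$ has a log-concave density under $P$ by Pr\'ekopa's theorem. By Theorem \ref{thm:ineq}, the right side of \eqref{eq:radial} is strictly greater than $(1-\gamma)\cov_Q\{u,V'(u)\}$, which is nonnegative for $\gamma\le1$. Hence $\bbeta$ is not stationary.

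If $\bxi$ is Gaussian, then $u$ is Gaussian under $P$, with some variance $v>0$. Integration by parts gives $E_Q(u)-E_P(u)=-vE_Q\{V'(u)\}=cv$. So \eqref{eq:radial} is positive for every $\gamma>0$.

It remains to consider points with the true slopes. For these $u$ is a constant $a$, and \eqref{eq:Lk} reads $L=\text{const}-\gamma^{-1}\log k(a)$. Stationarity forces $a=a_*$. Lemma \ref{lem:pre}(b) supplies the other assertions. \qed

\section{Proofs of Theorem \ref{thm:sharp} and Proposition \ref{prop:need}}\label{app:sharp}

Let $d=1$, write $\bbeta=\bbeta_0+(a,b)^T$, and let $\theta_0$ be $-\gamma$ times the true slope. Put $K(\theta)=\log E(e^{\theta\xi})$. By \eqref{eq:Lk}, the minimum of $L$ over $a$ is, up to a constant,
\begin{equation}\label{eq:profile}
\Lambda(b)=-\frac1\gamma\log\sup_aE\bigl\{e^{(\theta_0-\gamma cb)\xi}\,k(a+b\xi)\bigr\}+\frac{K(\theta_0-\gamma b)}{1+\gamma}.
\end{equation}
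Suppose that
\begin{equation}\label{eq:drop}
\Lambda(b_2)<\Lambda(b_1)\quad\text{for some }0<b_1<b_2 .
\end{equation}
By Lemma \ref{lem:pre}(b), $L$ attains its minimum over the half-plane $\{b\ge b_1\}$, and it must do so at a point with $b>b_1$. This point is a local minimizer different from $\bbeta_*$, hence not a global one.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
After translating $\xi$ and reflecting it if necessary, we may assume that its density $e^{-U}$ has a positive limit at the left endpoint $0$ of its support. The density is bounded, so dominated convergence gives $\lambda K'(-\lambda)\to1$ as $\lambda\to\infty$. Convexity gives $U(x)-U(0+)\le xU'(x)\le U(2x)-U(x)$, so $xU'(x)\to0$ as $x\downarrow0$. Fix $0<\epsilon<1-1/\gamma$, and set $x=\epsilon/\lambda$. Then $U'(x)=o(\lambda)$, and for large $\lambda$,
\begin{equation}\label{eq:skew}
\{U'(x)+\lambda\}\{K'(-\lambda)-x\}>1/\gamma,
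\end{equation}
because the left side tends to $1-\epsilon$. Define
\[
b_1=\{U'(x)+\lambda\}/c,\qquad\theta_0=\gamma b_1-\lambda,\qquad\text{so that}\qquad\theta_0-\gamma cb_1=U'(x).
\]
We fix $\lambda$ so large that \eqref{eq:skew} holds and $b_1$ and $\theta_0$ are positive. The true slope $-\theta_0/\gamma$ is then negative. Every point with $b>b_1$ has slope greater than $b_1-\theta_0/\gamma=\lambda/\gamma$.

Let $k_\sigma$ and $\Lambda_\sigma$ correspond to the criterion $\sigma r$. After normalization, both factors in \eqref{eq:k} converge weakly to the point mass at $0$ as $\sigma\to\infty$, and hence so does $k_\sigma$. For $b>0$, let $F_b(v)=\exp\{(\theta_0-\gamma cb)v-U(v)\}$. This function is bounded, and it is continuous inside the support. Therefore
\[
\sup_a\frac{\int F_b(v)k_\sigma(a+bv)\,dv}{\int k_\sigma}\longrightarrow\frac{\sup F_b}b .
\]
Here the upper bound holds for each $\sigma$, and the lower bound follows by taking $a=-bv_0$ for any interior point $v_0$. Thus, up to constants depending on $\sigma$ but not on $b$, $\Lambda_\sigma(b)$ converges to
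\[
\Lambda_\infty(b)=\frac1\gamma\Bigl[\log b-\sup_v\{(\theta_0-\gamma cb)v-U(v)\}\Bigr]+\frac{K(\theta_0-\gamma b)}{1+\gamma}.
\]
Replacing the supremum by the value at $v=x$ gives a smooth upper bound for $\Lambda_\infty$, with equality at $b_1$. The derivative of this bound at $b_1$ is
\[
\frac1{\gamma b_1}+cx-cK'(-\lambda)=\frac1{b_1}\Bigl[\frac1\gamma-\{U'(x)+\lambda\}\{K'(-\lambda)-x\}\Bigr]<0 .
\]
So $\Lambda_\infty(b_2)<\Lambda_\infty(b_1)$ for some $b_2>b_1$, and \eqref{eq:drop} holds for all large $\sigma$.

In the uniform case, $U'=0$, the true slope is $-\lambda$, and $\lambda K'(-\lambda)=1-\lambda/(e^\lambda-1)$. Hence \eqref{eq:unif} implies \eqref{eq:skew} for small $x>0$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:need}]
(a) Now $\beta$ is scalar, $\xi\sim N(-\gamma\beta,1)$ under $P$, and
\[
L(\beta)=-\frac{c\beta^2}2-\frac1\gamma\log E_P\bigl\{e^{-V((\beta-\beta_0)\xi)}\bigr\}.
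\]
Fix $\beta$ and let $\beta_0\to\infty$. By dominated convergence, $\beta_0$ times the expectation tends to $(2\pi)^{-1/2}e^{-\gamma^2\beta^2/2}\int e^{-V}$. Hence $L(\beta)-L(0)\to(\gamma-c)\beta^2/2$. For large $\beta_0$ we get $L(0)<L(\pm1)$, so there is a local minimizer in $(-1,1)$. By Lemma \ref{lem:pre}(b), restricted to zero intercept, the unique global minimizer is $\beta_0$.

(b) Consider \eqref{eq:profile} first for $\tau=0$. As $b\to\infty$, the maximizers of $k(a)+e^{-\gamma cb}k(a+b)$ stay bounded, because the second term tends to zero uniformly in $a$. For bounded $a$, that term equals $e^{-\gamma b}e^{-ca-V(a+b)}=o(e^{-\gamma b})$. The maximum is therefore $k(0)+o(e^{-\gamma b})$, and
\[
\Lambda(b)=\text{const}+\frac{1+o(1)}{1+\gamma}\,e^{-\gamma b}.
\]
This gives \eqref{eq:drop}. Since $k$ is bounded and Lipschitz, $\Lambda(b_1)$ and $\Lambda(b_2)$ are continuous in $\tau$ at $0$. So \eqref{eq:drop} persists for small $\tau>0$.
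\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

By Theorem \ref{thm:main}, we can choose $\mathcal K=\{|\bbeta|\le R\}$ so that $\overline{\mathcal B}$ and $\bbeta_*$ lie in its interior and
\begin{equation}\label{eq:wall}
\min_{\partial\mathcal K}L\ge\sup_{\mathcal B}L+3 .
\end{equation}
Let $\|\cdot\|$ be the largest of the supremum norms on $\mathcal K$ of a function, its gradient and its Hessian. Statements about the sample are understood to hold almost surely, for all large $n$, uniformly in the outliers.

\subsection{The stationary point of the sample objective}

We have $f(y|\bx;\bbeta)^\gamma=e^{-\gamma\bx^T\bbeta}\varphi(\log y-\bx^T\bbeta)$. The functions $\varphi,\varphi',\varphi''$ are bounded and vanish at $\pm\infty$. By dominated convergence,
\[
\vartheta(M):=E\Bigl\{\sup_{|\log y|\ge M}\|f(y|\bx;\cdot)^\gamma\|\Bigr\}
\]
is finite and decreases to zero. Let $A_n(\bbeta)=n^{-1}\sum_if(y_i|\bx_i;\bbeta)^\gamma$, and let $A(\bbeta)=E\{f(y|\bx;\bbeta)^\gamma\}$ in the clean model. Apply the uniform strong law of large numbers to the unmarked observations, and the ordinary strong law to the above envelope for the marked ones. This gives
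\[
\limsup_n\|A_n/(1-\delta)-A\|\le\eta .
\]
The second average in \eqref{eq:ell} converges in $\|\cdot\|$ to its expectation. Both expectations are bounded away from zero on $\mathcal K$. So if $\eta_0$ is small, then
\[
e_n:=\|\ell_n+\gamma^{-1}\log(1-\delta)-L\|\le C_1\eta+o(1),
\]
where $C_1$ does not depend on $\delta$ or $M$.

By Lemma \ref{lem:pre}(b), there are $\lambda>0$ and an open ball $N\subset\mathcal K$ around $\bbeta_*$ on which $\nabla^2L\ge2\lambda\bm I$. By Theorem \ref{thm:main} and compactness, there is $\epsilon>0$ such that $|\nabla L|\ge2\epsilon$ and $L\ge L(\bbeta_*)+3\epsilon$ on $\mathcal K\setminus N$. Take $\eta_0$ with $C_1\eta_0<\min(\epsilon,\lambda,1)$. Then
\[
\nabla^2\ell_n\ge\lambda\bm I\ \text{ on }N,\qquad
|\nabla\ell_n|\ge\epsilon\ \text{ and }\ \ell_n\ge\ell_n(\bbeta_*)+\epsilon\ \text{ on }\mathcal K\setminus N .
\]
Hence the minimizer $\tilde{\bbeta}_n$ of $\ell_n$ over $\mathcal K$ lies in $N$ and is the only stationary point in $\mathcal K$. Also, $|\tilde{\bbeta}_n-\bbeta_*|\le|\nabla\ell_n(\bbeta_*)|/\lambda\le e_n/\lambda$. This proves (a). Strong convexity on $N$, the two lower bounds off $N$, and the boundedness of $\ell_n$ on $\mathcal K$ also give a nonrandom $\kappa>0$ such that
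\begin{equation}\label{eq:PL}
\kappa|\bbeta-\tilde{\bbeta}_n|^2\le\ell_n(\bbeta)-\ell_n(\tilde{\bbeta}_n)\le\kappa^{-1}|\nabla\ell_n(\bbeta)|^2,\qquad\bbeta\in\mathcal K .
\end{equation}

\subsection{Convergence of the iterates}

Let $\bbeta^{(t)}\in\mathcal K$ and $v_i=\log y_i-\bx_i^T\bbeta^{(t)}$. Then
\[
\nabla^2\tilde\ell_{n,1}(\bbeta)=\frac1{nA_n(\bbeta^{(t)})}\sum_{i=1}^ne^{-\gamma\bx_i^T\bbeta^{(t)}}\varphi(v_i)\,r''(v_i-\bx_i^T\bm\Delta)\,\bx_i\bx_i^T .
\]
The function $\varphi(v)e^{C|v|}$ is bounded for each $C$. By Assumptions \ref{A:x} and \ref{A:s}, this matrix is therefore bounded by a nonrandom constant for $\bbeta\in\mathcal K$. For a lower bound, use $\inf r''>0$ and keep only the unmarked observations. The uniform strong law then shows that the matrix is uniformly positive definite for all $\bbeta\in\R^{d+1}$.

Consequently, the majorizer $\Phi_t$ used by either algorithm is strongly convex and has a unique minimizer. On $\mathcal K$ it satisfies $\nabla^2\Phi_t\le B_n\bm I$, where $B_n=C_2n$ for the original algorithm and $B_n=C_2$ for the modified one, with a nonrandom $C_2$. It has the same value and gradient as $\ell_n$ at $\bbeta^{(t)}$.

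Assume inductively that $\bbeta^{(t)}\in\mathcal K$ and $\ell_n(\bbeta^{(t)})\le\sup_{\mathcal B}\ell_n$. By \eqref{eq:wall} and $e_n\le1$, we have $\Phi_t\ge\ell_n>\ell_n(\bbeta^{(t)})$ on $\partial\mathcal K$. The convex set $\{\Phi_t\le\ell_n(\bbeta^{(t)})\}$ thus contains $\bbeta^{(t)}$ and misses $\partial\mathcal K$, so it lies in $\mathcal K$. It contains $\bbeta^{(t+1)}$, which completes the induction.

Put $\bm g=\nabla\ell_n(\bbeta^{(t)})$. As long as $\bbeta^{(t)}-s\bm g$ remains in $\mathcal K$,
\[
\Phi_t(\bbeta^{(t)}-s\bm g)\le\ell_n(\bbeta^{(t)})-s(1-B_ns/2)|\bm g|^2 .
\]
This point therefore cannot reach $\partial\mathcal K$ for $0\le s\le1/B_n$. Taking $s=1/B_n$ and using \eqref{eq:PL}, we get
\[
\ell_n(\bbeta^{(t+1)})-\ell_n(\tilde{\bbeta}_n)\le\Bigl(1-\frac\kappa{2B_n}\Bigr)\{\ell_n(\bbeta^{(t)})-\ell_n(\tilde{\bbeta}_n)\}.
\]
Iterating and applying the left inequality in \eqref{eq:PL} proves (b).

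Finally, in the original algorithm the equation $\nabla\Phi_t(\bbeta^{(t+1)})=\bm0$ reads
\[
\frac{\gamma c}2\sum_{i=1}^n(\bx_i-\bar{\bx})(\bx_i-\bar{\bx})^T\,(\bbeta^{(t+1)}-\bbeta^{(t)})
=-\nabla\tilde\ell_{n,1}(\bbeta^{(t+1)})-\nabla\ell_{n,2}(\bbeta^{(t)}).
\]
The right side is bounded, since $\bm g$ and $\nabla^2\tilde\ell_{n,1}$ are bounded on $\mathcal K$. The left side has first coordinate zero. Its other coordinates are $\gamma cn/2$ times the sample covariance matrix of $\bxi$, applied to the change in the slopes. That matrix has a positive definite limit, and (c) follows. \qed

\end{document}
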